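# A SHARP LOWER BOUND FOR THE JACKKNIFE OF RANDOMLY TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For means trimmed at asymptotically linear random levels, we bound from below the asymptotic bias of the jackknife variance. The bound can be positive only when the population trimmed mean divides the trimming interval in a rational ratio, as it does under symmetry. Under mild regularity and moment conditions it is attained. Among smooth rules equivariant under translations and reflection, only trimming at fixed quantiles gives an asymptotically unbiased jackknife at every continuous positive density with some finite moment.

*Key words and phrases*: Randomly trimmed means, jackknife, Efron–Stein inequality, Sheppard's correction.

## 1. Introduction

A common way of estimating location is to discard the observations outside a data dependent interval $[a_n,b_n]$ and average the others. When fixed proportions are discarded, a standard error is given by the Winsorized variance of Tukey and McLaughlin (1963), which is essentially what the jackknife computes. For other rules, such as Hampel's (1985) median $\pm\,c\,$MAD, the asymptotic variance $\sigma^2$ involves the unknown density. Chen and Giné (2004) proved the central limit theorem for all rules with asymptotically linear levels, and showed that the bootstrap works for the mean if it works for the levels. We ask how much of this theory extends to the jackknife.

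The jackknife is consistent for smooth $L$-statistics (Parr and Schucany (1982)) and inconsistent for quantiles (Miller (1974), Martin (1990)). Shao and Wu (1989) relate its consistency to the size of the linearization remainder, and treat nonsmooth statistics by deleting a growing number of observations. Li and Wu (2026) give recent sufficient conditions in terms of leave-one-out remainders. The only general lower bound we know of is that of Efron and Stein (1981), which says that the bias is nonnegative. These results suggest that Hampel's mean could be jackknifed if the median and the MAD were suitably smoothed. We show that in general it cannot, because the number of discarded observations is an integer however the levels are computed.

Let $\theta$ be the population mean trimmed to $[a,b]$, and let $\lambda=(\theta-a)/(b-a)$. Under the hypotheses of Chen and Giné's central limit theorem, we prove that the jackknife deleting a fixed number $d$ of points has asymptotic bias at least an explicit constant $B_d$. This constant is zero for irrational $\lambda$. For rational $\lambda$ it is positive unless an integrality condition holds. Under mild additional conditions, a single modification of the levels, which uses no knowledge of the distribution, attains $B_d$ for every $d$.

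For Hampel's mean at the normal law, $B_d>0$ for every tuning constant except $c=1.7456\ldots$. On the other hand, at any regular distribution with irrational $\lambda$ the modified Hampel mean has a consistent jackknife, and its asymptotic breakdown point is still $1/2$. Finally, among smooth levels equivariant under translations and reflection, only fixed quantiles make the bound vanish at all continuous positive densities with some finite moment.

Section 2 gives the definitions. The lower bound is proved in Section 3 and attained in Section 4, and Section 5 characterizes the rules for which it vanishes identically.

## 2. Definitions

Let $X,X_i,X_i'$, $i\ge1$, be independent with law $P$ and c.d.f. $F$. Let $P_n$, $F_n$ and $\nu_n=\sqrt n(P_n-P)$ be the empirical measure, c.d.f. and process of $X_1,\dots,X_n$. Let $U$ be uniform on $[0,1]$ and independent of the data.

A *trimming rule* is a sequence of measurable functions $a_n\le b_n$ of $(X_1,\dots,X_n,U)$, symmetric in the $X_i$. The trimmed mean $\theta_n$ is the average of the observations in $[a_n,b_n]$, or $a_n$ if there are none. We denote by $K_n$ the number of observations below $a_n$, and by $M_n$ the number above $b_n$. The hypotheses of Chen and Giné (2004) are, for some $a<b$:

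(D) $F$ has a continuous derivative $f$ near $a$ and $b$, and $f(a)+f(b)>0$.

(L) For some centered $h_1,h_2\in L_2(P)$,
$$\sqrt n(a_n-a)=\nu_n(h_1)+o_P(1),\qquad \sqrt n(b_n-b)=\nu_n(h_2)+o_P(1).$$

Two rules are *equivalent at $F$* if they satisfy (L) with the same $a,b,h_1,h_2$. Set
$$\alpha=F(a),\quad \beta=1-F(b),\quad p=1-\alpha-\beta,\quad \theta=E(X\mid a\le X\le b),\quad \lambda=\frac{\theta-a}{b-a}\in(0,1).$$
Under (D) and (L), their Lemma 4.1 and the proof of their Theorem 4.1 give $\sqrt n(\theta_n-\theta)=\nu_n(g)+o_P(1)$, where
$$pg(x)=(x-\theta)I_{[a,b]}(x)+(\theta-a)f(a)h_1(x)+(b-\theta)f(b)h_2(x).$$
We put $\sigma^2=Pg^2$. As in that lemma, asymptotic equicontinuity of $\nu_n$ also gives
$$K_n=n\alpha+\sum_{i\le n}k(X_i)+o_P(\sqrt n),\qquad M_n=n\beta+\sum_{i\le n}m(X_i)+o_P(\sqrt n),\tag{2.1}$$
with
$$k=I_{(-\infty,a)}-\alpha+f(a)h_1,\qquad m=I_{(b,\infty)}-\beta-f(b)h_2 .$$
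If $w(x)=(x\wedge b)\vee a$, then
$$g=\frac{w-Pw}{p}+u,\qquad u:=\frac{b-a}{p}\,[\lambda k-(1-\lambda)m].\tag{2.2}$$
The first term is the influence function of the classical trimmed mean.

Fix $d\ge1$. Consider the sample $X_1,\dots,X_n,X_1',\dots,X_d'$, and let $\theta_S$ be the trimmed mean of a subsample $S$ of size $n$, with the same $U$ for all $S$. The *delete-$d$ jackknife* estimator of $\sigma^2$ is
$$V_{n,d}=\frac{n(n+d)}{d}\operatorname*{Ave}_S\big(\theta_S-\operatorname*{Ave}_{S'}\theta_{S'}\big)^2=\frac{n(n+d)}{2d}\operatorname*{Ave}_{S,S'}(\theta_S-\theta_{S'})^2 .$$
The ordinary jackknife is the case $d=1$.

A prime on a statistic will mean that $X_1,\dots,X_d$ have been replaced by $X_1',\dots,X_d'$. Put
$$D_n=n(\theta_n-\theta_n'),\qquad G=\sum_{i\le d}[g(X_i)-g(X_i')].$$
All but a fraction $O(1/n)$ of the pairs $S,S'$ have disjoint complements. Also, $ED_n^2=2n^2E\operatorname{Var}(\theta_n\mid X_{d+1},\dots,X_n,U)$ is nondecreasing in $d$. So, if $\mathcal S_n$ is generated by $U$ and the unordered sample of size $n+d$,
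$$V_{n,d}\ge\frac{1-O(1/n)}{2d}\,E(D_n^2\mid\mathcal S_n),\qquad EV_{n,d}=\frac{1+O(1/n)}{2d}\,ED_n^2,\tag{2.3}$$
where infinite values are allowed.

We now define the bound. If $\lambda$ is irrational, set $B_d=0$. If $\lambda=j/q$ in lowest terms, set
$$\Delta=\frac{b-a}{pq},\qquad v=\frac u\Delta=jk-(q-j)m,\qquad Y=\sum_{i\le d}[v(X_i)-v(X_i')].$$
With $\{y\}$ the fractional part of $y$ and $\omega(y)=\{y\}(1-\{y\})$, let
$$B_d=\frac{\Delta^2}{2d}\,E\omega(Y)=\frac{\Delta^2}{2\pi^2d}\sum_{l\ge1}\frac{1-|Ee^{2\pi i\,l\,v(X)}|^{2d}}{l^2}.\tag{2.4}$$
The second expression comes from the Fourier series of $\omega$. It shows that, for rational $\lambda$ and any $d$, $B_d=0$ if and only if $v$ is a.s. integer valued up to an additive constant. If $v(X)$ is nonlattice, $dB_d$ increases to $\Delta^2/12$, which is Sheppard's (1898) correction for a grid of span $\Delta$.

## 3. The lower bound

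### 3.1 *General trimmed means*

The first lemma says that $D_n$ equals $G$ on average.

LEMMA 3.1. *Assume* (D) *and* (L). *Along any subsequence on which $ED_n^2$ is bounded, $E[(D_n-G)H]\to0$ for every square integrable function $H$ of $X_1,\dots,X_d,X_1',\dots,X_d'$.*

PROOF. First let $d=1$. Let $\varphi$ be bounded with $P\varphi=0$, and put $Z_n=\sqrt n(\theta_n-\theta)$ and $\chi(z)=R\sin(z/R)$. The variable $Z_n'=Z_n-D_n/\sqrt n$ is independent of $X_1$. So, by symmetry and Taylor's formula,
$$E[\chi(Z_n)\nu_n(\varphi)]=\sqrt n\,E[(\chi(Z_n)-\chi(Z_n'))\varphi(X_1)]=E[\cos(Z_n/R)D_n\varphi(X_1)]+O(n^{-1/2}).$$
By the bivariate central limit theorem and Gaussian integration by parts, the left side tends to $P(g\varphi)E\cos(Z/R)$, where $Z$ is $N(0,\sigma^2)$. Since $Z_n$ is tight and $D_n$ is bounded in $L_2$, letting $R\to\infty$ gives
$$E[D_n\varphi(X_1)]\to P(g\varphi).$$
The functions $g_n(x)=E(D_n\mid X_1=x)$ are centered and bounded in $L_2(P)$, so they converge weakly to $g$. Comparing both $X_1$ and $X_1'$ with a third independent copy shows that $E(D_n\mid X_1,X_1')=g_n(X_1)-g_n(X_1')$. This proves the case $d=1$.

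For general $d$, write $D_n^{(1)}$ and $G^{(1)}$ for the variables just considered. The former is bounded in $L_2$ by monotonicity in $d$. Let $H=H_1(X_1,X_1')H_2(X_2,\dots,X_d)$ with bounded factors. In $E[(D_n^{(1)}-G^{(1)})H]$, symmetry allows us to replace $H_2$ by its average over disjoint blocks of $X_2,\dots,X_n$. This average tends to $EH_2$ in $L_2$, so the expectation tends to zero. By density, and by integrating out $X_2',\dots,X_d'$, the same holds for every $H$ in the statement. Finally, $D_n-G$ is a telescoping sum of $d$ terms, each equal to $D_n^{(1)}-G^{(1)}$ after relabelling. □

The second lemma says that $D_n$ is asymptotically confined to a shifted lattice.

LEMMA 3.2. *Assume* (D) *and* (L), *and let $\lambda=j/q$. Then*
$$D_n-G=\Delta(N_n-Y)+o_P(1),$$
*where $N_n=j(K_n-K_n')-(q-j)(M_n-M_n')$ is an integer.*

PROOF. Write $n(\theta_n-\theta)=S_n/p_n$, with $p_n=P_n[a_n,b_n]$ and $S_n=\sum_i(X_i-\theta)I_{[a_n,b_n]}(X_i)$. We have the identity
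$$S_n=\sum_{i\le n}(w(X_i)-\theta)+(\theta-a)K_n-(b-\theta)M_n+Q_n,$$
where
$$Q_n=\sum_{i\le n}\big[(X_i-a)(I_{X_i<a}-I_{X_i<a_n})+(X_i-b)(I_{X_i>b}-I_{X_i>b_n})\big].$$

With probability tending to one, the $2d$ exchanged points contribute nothing to $Q_n$ or $Q_n'$. A common point contributes to $Q_n-Q_n'$ only if it lies between $a_n$ and $a_n'$, or between $b_n$ and $b_n'$. By (L) these two intervals have length $o_P(n^{-1/2})$. By (D) and asymptotic equicontinuity they contain $o_P(\sqrt n)$ observations, whose contributions are uniformly $O_P(n^{-1/2})$. Hence $Q_n-Q_n'=o_P(1)$, and
$$\frac{S_n-S_n'}p=\frac1p\sum_{i\le d}[w(X_i)-w(X_i')]+\Delta N_n+o_P(1).$$

The same count gives $S_n-S_n'=o_P(\sqrt n)$ and $p_n-p_n'=o_P(n^{-1/2})$. Since $S_n'=O_P(\sqrt n)$ and $p_n-p=O_P(n^{-1/2})$,
$$D_n=\frac{S_n-S_n'}{p_n}+\frac{S_n'(p_n'-p_n)}{p_np_n'}=\frac{S_n-S_n'}p+o_P(1).$$
Now subtract $G$, using (2.2). □

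THEOREM 3.1. *For every trimming rule satisfying* (D) *and* (L), *and every fixed $d$,*
$$\liminf_{n\to\infty}EV_{n,d}\ge\sigma^2+B_d .$$
*Moreover, along any subsequence on which $EV_{n,d}$ is bounded,*
$$\lim_{R\to\infty}\liminf_n E(V_{n,d}\wedge R)\ge\sigma^2+B_d.\tag{3.1}$$
*In particular, if $B_d>0$, then either $V_{n,d}$ does not converge to $\sigma^2$ in probability, or $EV_{n,d}\to\infty$.*

PROOF. It suffices to prove (3.1). By (2.3), $ED_n^2$ is bounded along the subsequence. Let $\lambda$ be rational. We adapt the familiar proof that an integer valued variable with mean $y$ has variance at least $\omega(y)$.

Put $e_n=(D_n-G)/\Delta$, and let $\delta_n$ be the distance from $e_n+\{Y\}$ to the integers. Then $E\delta_n\to0$ by Lemma 3.2. The inequality $x(x-1)\ge-\operatorname{dist}(x,\boldsymbol Z)$ at $x=e_n+\{Y\}$ reads
$$e_n^2\ge\omega(Y)+(1-2\{Y\})e_n-\delta_n .$$
Therefore
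$$D_n^2\ge\Xi_n:=G^2+\Delta^2\omega(Y)+\big[2G+\Delta(1-2\{Y\})\big](D_n-G)-\Delta^2\delta_n .$$
For irrational $\lambda$, take instead $\Xi_n=G^2+2G(D_n-G)\le D_n^2$.

In both cases $E\Xi_n\to2d(\sigma^2+B_d)$ by Lemma 3.1, and $\Xi_n$ is uniformly integrable by the Cauchy–Schwarz inequality. Since $V_{n,d}$ is $\mathcal S_n$-measurable, (2.3) gives
$$E(V_{n,d}\wedge R)\ge\frac{1-O(1/n)}{2d}\,E\big[\Xi_nI_{V_{n,d}\le R}\big].$$
As $\Pr\{V_{n,d}>R\}=O(1/R)$ uniformly along the subsequence, (3.1) follows. □

*Remark.* Lemma 3.2 uses the full strength of (L). We make no claim for levels that are only $\sqrt n$-consistent.

### 3.2 *Hampel's and box plot means*

Let $F$ have a continuous positive density, symmetric about $0$, and let $a=-b$. Then $\lambda=1/2$, $\Delta=b/p$, and $v=f(b)(h_1+h_2)$ modulo the integers.

Hampel's levels are the median $\pm\,c\,$MAD. By (4.12) and (4.13) of Chen and Giné (2004), after centering, $h_1+h_2=\operatorname{sign}(x)/f(0)$. So every rule equivalent to Hampel's has
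$$B_1=\frac{b^2}{4p^2}\,\omega\Big(\frac{2f(b)}{f(0)}\Big).$$
At the standard normal law this vanishes only for $b=\sqrt{2\log2}$, that is, $c=1.7456\ldots$. For $c=3$ one finds $\sigma^2\approx1.288$ and $B_1\approx0.214$, an unavoidable relative bias of more than 16%.

The box plot levels are $Q_1-c(Q_3-Q_1)$ and $Q_3+c(Q_3-Q_1)$, where $Q_1,Q_3$ are the quartiles. Here $f(Q_3)(h_1+h_2)$ takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. With $r=f(b)/f(Q_3)$ we get
$$B_1=\frac{b^2}{16p^2}\,[4\omega(r)+\omega(2r)].$$
If $f$ is strictly decreasing on $[0,\infty)$, this is positive for every $c>0$.

## 4. A rule that attains the bound

We start from any rule that does not use $U$, and assume:

(M) The sequences $(K_n-n\alpha)/\sqrt n$ and $(M_n-n\beta)/\sqrt n$ are bounded in $L_r$ for every $r<\infty$.

Hampel's and the box plot rules satisfy (M) at every continuous positive density. Indeed, their levels are within $C\|F_n-F\|_\infty$ of $a$ and $b$ when this norm is small. Hence $|K_n-n\alpha|+|M_n-n\beta|\le C'n\|F_n-F\|_\infty$ always, and (M) follows from the inequality $\Pr\{\|F_n-F\|_\infty>t\}\le2e^{-2nt^2}$ (Massart (1990)).

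The construction smooths the counts by averaging over half samples, which is the subagging of Bühlmann and Yu (2002). It then returns to integers by playing the two tails against each other. The variable $U$ serves as a dither in the sense of Schuchman (1964).

Let $n_0=\lfloor n/2\rfloor$ and set
$$\bar K_n=\frac n{n_0}\operatorname*{Ave}_{|S|=n_0}K_{n_0}(S),\qquad \bar M_n=\frac n{n_0}\operatorname*{Ave}_{|S|=n_0}M_{n_0}(S),$$
where $S$ runs over subsamples of $X_1,\dots,X_n$. For real $x,y\ge0$ with $x+y<n$, define from the order statistics
$$\Theta_n(x,y)=\frac1{n-x-y}\int_x^{n-y}X_{(\lceil t\rceil)}\,dt .$$
A *candidate* is a pair of integers $(K,M)$ such that $K-\bar K_n$ and $M-\bar M_n$ both lie in $[\log n,(\log n)^2]$. Choose the candidate for which $\Theta_n(K,M)$ is closest to
$$T_n:=\Theta_n(\bar K_n+U,\bar M_n),$$
breaking ties lexicographically. If $n<10$ or $\bar K_n+\bar M_n+2(\log n)^2\ge n$, take instead $K=M=\lfloor(n-1)/2\rfloor$. The *modified rule* has levels $\tilde a_n=X_{(K+1)}$ and $\tilde b_n=X_{(n-M)}$.

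LEMMA 4.1. *Under* (D), (L) *and* (M), *the statistics $\bar K_n,\bar M_n$ satisfy* (2.1) *and* (M). *Moreover,*
$$\bar K_n-\bar K_n'\to\sum_{i\le d}[k(X_i)-k(X_i')]\quad\text{in }L_2,$$
*and likewise for $\bar M_n$ and $m$.*

PROOF. Let $R=K_{n_0}-n_0\alpha-\sum_{i\le n_0}k(X_i)$, and let $\bar R$ be its average over half samples. Then
$$\bar K_n=n\alpha+\sum_{i\le n}k(X_i)+(n/n_0)\bar R .$$
By (2.1) and uniform integrability, $ER^2=o(n)$. The first assertion follows from Jensen's inequality.

Let $\tau_l$ be the variance of the part of degree $l$ in the Hoeffding (1948) decomposition of $R$. The corresponding variance for the $U$-statistic $\bar R$ is $\tau_l\binom{n_0}l/\binom nl\le2^{-l}\tau_l$. So, for $d=1$,
$$E(\bar R-\bar R')^2\le\frac2n\sum_l l\,2^{-l}\tau_l\le\frac{ER^2}n\to0 .$$
General $d$ follows by telescoping. □

THEOREM 4.1. *Let $F$ be continuous, with $E|X|^\delta<\infty$ for some $\delta>0$. Assume* (D) *with $f(a)f(b)>0$,* (L) *and* (M). *Then the modified rule is equivalent at $F$ to the original one, and its jackknife satisfies*
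$$\lim_{n\to\infty}EV_{n,d}=\sigma^2+B_d\qquad\text{for every }d .$$
*If $B_d=0$, then $V_{n,d}\to\sigma^2$ in $L_1$. If $\lambda$ is irrational, all this remains true with $U$ replaced by $0$.*

PROOF. By Lemma 4.1 the chosen counts satisfy (2.1). Since $f(a)>0$, we have $\tilde a_n-a=O_P(n^{-1/2})$, and asymptotic equicontinuity gives
$$(K+1)/n=F_n(\tilde a_n)=F_n(a)+f(a)(\tilde a_n-a)+o_P(n^{-1/2}).$$
This is (L) for $\tilde a_n$ with the same $h_1$, and $\tilde b_n$ is treated in the same way. From now on $\theta_n$ and $D_n$ refer to the modified rule, so that $\theta_n=\Theta_n(K,M)$ a.s.

*Localization.* Let $\Omega_n$ be the event that
$$\|F_n-F\|_\infty\le n^{-2/5}\quad\text{and}\quad|\bar K_n-n\alpha|+|\bar M_n-n\beta|\le n^{3/5}$$
for both the unprimed and the primed sample. Its complement has probability $O(n^{-r})$ for every $r$.

Fix an integer $r_0>4/\delta$. For large $n$, at least $r_0$ points are trimmed at each end. Hence $\Pr\{|\theta_n|>t\}\le(nt^{-\delta}E|X|^\delta)^{r_0}$, and $E\theta_n^4=O(n^{r_0})$. It follows that $E[D_n^2I_{\Omega_n^c}]\to0$. In the rest of the proof we work on $\Omega_n$, and $O$ terms are nonrandom bounds.

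*Increments of $T_n$.* Let $|x-n\alpha|+|y-n\beta|\le2n^{3/5}$. The order statistics with ranks within $3n^{3/5}$ of $n\alpha$ are $a+O(n^{-2/5})$, and similarly at $b$. Hence the integral defining $\Theta_n$ equals $\sum_iw(X_i)-xa-yb+O(n^{3/5})$, and $\Theta_n(x,y)=\theta+O(n^{-2/5})$. Put $A_1=(\theta-a)/p$ and $A_2=(b-\theta)/p$. Differentiation at noninteger $x,y$ gives
$$n\,\partial_x\Theta_n=A_1+O(n^{-2/5}),\qquad n\,\partial_y\Theta_n=-A_2+O(n^{-2/5}).\tag{4.1}$$
As a function of one observation $z$, the same integral is Lipschitz with derivative in $[0,1]$. This derivative equals $I_{[a,b]}(z)$ except within $O(n^{-2/5})$ of $a$ and $b$. So
$$n[\Theta_n(x,y)-\Theta_n'(x,y)]=\frac1p\sum_{i\le d}[w(X_i)-w(X_i')]+O(n^{-2/5}).$$
Combining this with (4.1), Lemma 4.1 and (2.2), we obtain
$$[n(T_n-T_n')-G]\,I_{\Omega_n}\to0\quad\text{in }L_2.\tag{4.2}$$

*The rounding error.* Let $\rho_n=n(\theta_n-T_n)$. By (4.1), uniformly over candidates,
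$$n[\Theta_n(K,M)-T_n]=A_1(K-\bar K_n-U)-A_2(M-\bar M_n)+O(n^{-1/3}).\tag{4.3}$$

Suppose that $\lambda$, and hence $A_1/A_2$, is irrational. Given $\varepsilon>0$, there is $N$ such that any $N$ consecutive multiples of $A_1$ are $\varepsilon$-dense modulo $A_2$. So we can choose $K$ among the first $N$ integers above $\bar K_n+(\log n)^{3/2}$, and an integer $M$, making the linear term in (4.3) at most $\varepsilon$ in absolute value. Then $M-\bar M_n\sim(A_1/A_2)(\log n)^{3/2}$, so the pair is a candidate for large $n$. Thus $\rho_n$ and $\rho_n'$ tend to zero uniformly, whatever the value of $U$. By (4.2), $D_n\to G$ in $L_2$.

Suppose now that $\lambda=j/q$. The linear term in (4.3) is
$$\Delta[jK-(q-j)M-\Phi_n],\qquad \Phi_n:=j(\bar K_n+U)-(q-j)\bar M_n .$$
Since $j$ and $q-j$ are coprime, the preceding argument gives a candidate for which $jK-(q-j)M$ is the integer $\langle\Phi_n\rangle$ nearest to $\Phi_n$. Therefore $\rho_n$ is bounded, and
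$$\rho_n=\Delta(\langle\Phi_n\rangle-\Phi_n)+O(n^{-1/3})$$
unless $\Phi_n$ is within $O(n^{-1/3})$ of a half integer. The same is true of $\rho_n'$.

Given both samples, $\Phi_n$ is uniform modulo one and $Y_n:=\Phi_n-\Phi_n'$ is constant. So the exceptional event is negligible, and $\langle\Phi_n\rangle-\langle\Phi_n'\rangle-Y_n$ has conditional mean $0$ and conditional variance $\omega(Y_n)$. By Lemma 4.1, $Y_n\to Y$ in probability. With (4.2) this gives
$$E(D_n-G)^2\to\Delta^2E\omega(Y),\qquad E[(D_n-G)G]\to0 .$$

In both cases $ED_n^2\to2d(\sigma^2+B_d)$, and (2.3) gives the limit of $EV_{n,d}$.

If $B_d=0$, then $D_n\to G$ in $L_2$. By (2.3) applied to the statistic $\theta_n-P_ng$, its jackknife tends to zero in $L_1$. The jackknife of $P_ng$ is the sample variance of the values of $g$, which tends to $\sigma^2$ in $L_1$. Since $V_{n,d}^{1/2}$ is a seminorm of the array $(\theta_S)$, we conclude that $V_{n,d}\to\sigma^2$ in $L_1$. □

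The modification clearly preserves location and scale equivariance. It also preserves the asymptotic breakdown point. Say that levels *resist* $\varepsilon$ if, for all large $n$, they stay bounded when at most $\varepsilon n$ points of any fixed sample are replaced arbitrarily.

PROPOSITION 4.1. *If the original levels resist $\varepsilon'$, then the modified levels resist every $\varepsilon<\varepsilon'\wedge\frac12$.*

PROOF. Fix the sample. There is $R$ such that every half sample with at most $\varepsilon'n_0$ replaced points has its levels in $[-R,R]$. By Hoeffding's (1963) inequality for sampling without replacement, the other half samples form a fraction at most $e^{-cn}$, with $c=c(\varepsilon,\varepsilon')>0$. So $\bar K_n$ is at least the number of points below $-R$, minus $ne^{-cn}$. For large $n$, every candidate therefore trims all these points, and likewise all points above $R$. In the exceptional case of the definition the levels are central order statistics, which resist $\varepsilon$. □

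## 5. Rules for which the bound vanishes identically

Let $\mathcal F$ be the set of continuous, strictly positive densities having a finite absolute moment of some positive order. We give it the topology of uniform convergence on compact sets. Let $\mathcal E$ be the space of continuous, compactly supported functions with integral zero.

The *boxes* $\{f\in\mathcal F:|f-f_0|<\varepsilon\text{ on }[-R,R]\}$ are convex and form a base of neighborhoods of $f_0$. The set $(f_0+\mathcal E)\cap\mathcal F$ is dense in $\mathcal F$: cut off $f-f_0$ far out, and correct the mass with a small multiple of a fixed bump.

A functional $\Gamma$ has *gradient* $\gamma_f$ if $\frac d{dt}\Gamma(f+te)|_{t=0}=\int\gamma_fe$ for all $e\in\mathcal E$. We write $\equiv$ for equality a.e. up to an additive constant. Functionals $a<b$ on an open set $\mathcal U\subset\mathcal F$ are called *smooth levels* if:

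(S.1) $a(f(\cdot-t))=a(f)+t$ whenever both densities are in $\mathcal U$, and likewise for $b$.

(S.2) $a$ and $b$ have gradients $h_{1,f},h_{2,f}\in L_2(F)$ of the form
$$h_{l,f}(x)\equiv c_l(f,x)+\sum_{i=1}^rc_{l,i}(f)\,I_{x<x_i(f)},$$
where $c_l$ is jointly continuous, the $c_{l,i}$ and $x_1<\dots<x_r$ are continuous, and $a$ and $b$ are among the $x_i$.

Fixed quantiles, Hampel's levels and the box plot levels are smooth on $\mathcal F$, by the implicit function theorem. Their gradients are the functions that appear in (L).

Smooth levels determine $B_d(f)$ through (2.4), and Theorem 3.1 applies to every rule that satisfies (L) with these levels and gradients. The functionals $\alpha,\beta,\theta,\lambda$ are continuous, by Scheffé's lemma. Their gradients are $k$, $m$, $g$ and
$$\ell=\frac{g-(1-\lambda)h_1-\lambda h_2}{b-a}.\tag{5.1}$$
All directional derivatives are continuous in $f$, so these functionals are $C^1$ on finite dimensional slices of $f+\mathcal E$.

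### 5.1 *Open sets of densities*

LEMMA 5.1. *Let the levels be smooth on $\mathcal U$, with $B_1=0$ on $\mathcal U$. Let $f_0\in\mathcal U$ have $\lambda(f_0)=j/q$, and suppose that either $\lambda$ is constant near $f_0$ or $\ell_{f_0}\not\equiv0$. Then $u_{f_0}\equiv0$.*

PROOF. The functional $\Gamma=j\alpha-(q-j)\beta$ has gradient $v_f=jk_f-(q-j)m_f$, which has the form in (S.2). On $\mathcal M=\{\lambda=j/q\}$ it is integer valued up to a constant. So its continuous part is constant there, and its jumps are integers, hence locally constant. Dropping the zero jumps, we have for $f\in\mathcal M$ near $f_0$
$$v_f\equiv\sum_iN_i\,I_{x<x_i(f)}\tag{5.2}$$
with fixed nonzero integers $N_i$. We must show that the sum is empty, so suppose that it is not.

We first remove the constraint $f\in\mathcal M$. If $\ell_{f_0}\not\equiv0$, choose $e_*\in\mathcal E$ vanishing near the points $x_i(f_0)$, with $\int\ell_{f_0}e_*>0$. On a small box $\mathcal N$ around $f_0$ there is then a unique small $\tau(f)$ with $f+\tau(f)e_*\in\mathcal M$. The function $\tau$ is continuous, and it is $C^1$ on slices by the implicit function theorem. If $\lambda$ is constant near $f_0$, take $e_*=0$ and $\tau=0$.

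Put $y_i(f)=x_i(f+\tau(f)e_*)$. After shrinking $\mathcal N$, the $y_i$ stay in disjoint compact intervals $J_i$ that do not meet the support of $e_*$. By (5.2), $\int v_{f+\tau(f)e_*}e_*=\int v_{f_0}e_*$. So the functional
$$\tilde\Gamma(f)=\Gamma(f+\tau(f)e_*)-\tau(f)\int v_{f_0}e_*$$
has, at every $f\in\mathcal N$ and in every direction $e\in\mathcal E$, the derivative
$$\sum_iN_i\,\hat e(y_i(f)),\qquad \hat e(x):=\int_{-\infty}^xe.\tag{5.3}$$

We claim that *if $f,f+e\in\mathcal N$ and $e\in\mathcal E$ vanishes near every $y_i(f)$, then $y_i(f+e)=y_i(f)$ for all $i$.*

The set of $t\in[0,1]$ such that $y_i(f+te)=y_i(f)$ for all $i$ is closed and contains $0$. Let $t_0$ belong to it. Since $\hat e$ is constant near each $y_i(f)$, the derivative (5.3) in direction $e$ is constant near $f+t_0e$. Hence, for any $e_1\in\mathcal E$,
$$\tilde\Gamma(f+te+se_1)-\tilde\Gamma(f+t_0e+se_1)$$
does not depend on $s$ when $s$ and $t-t_0$ are small. Choose $e_1$ with $\hat e_1(x)=x$ on $J_i$ and $\hat e_1=0$ on the other intervals, and differentiate at $s=0$. This gives $y_i(f+te)=y_i(f+t_0e)$. So the set is also open, and the claim follows.

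A small translate $f_0(\cdot-t)$ lies in $\mathcal M\cap\mathcal N$, and by (S.1) its points $y_i$ are $y_i(f_0)+t$. By density there is therefore $f_1=f_0+e\in\mathcal N$, with $e\in\mathcal E$, such that $y_i(f_1)\ne y_i(f_0)$ for all $i$.

Let $\chi:\boldsymbol R\to[0,1]$ be continuous, zero near the points $y_i(f_0)$, and one outside very short intervals around them. Let $\zeta$ be a fixed continuous bump of integral one supported away from the $J_i$. Set
$$f_2=f_0+\chi e-\zeta\int\chi e .$$
If the intervals are short enough, $\int\chi e$ is so small that $f_2\in\mathcal N$. Now $f_2-f_0$ vanishes near the $y_i(f_0)$, and $f_2-f_1$ vanishes near the $y_i(f_1)$. The claim gives $y_i(f_0)=y_i(f_2)=y_i(f_1)$, a contradiction. □

THEOREM 5.1. *For levels that are smooth on $\mathcal U$, $B_1$ vanishes on $\mathcal U$ if and only if at each $f\in\mathcal U$ at least one of the following holds:*

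a) *$g=(w-Pw)/p$, the influence function of the classical trimmed mean;*

b) *$\lambda$ equals an irrational constant on a neighborhood of $f$.*

PROOF. Either condition gives $B_1(f)=0$. Conversely, let $B_1=0$ on $\mathcal U$, and consider the open set $\mathcal O=\{f:u_f\not\equiv0\}$ where a) fails.

Suppose that $\ell_f\not\equiv0$ at some $f\in\mathcal O$. Then $\lambda$ has nonzero derivative along a short segment through $f$ in $\mathcal O$. It takes a rational value on this segment, contradicting Lemma 5.1. So $\ell\equiv0$ on $\mathcal O$. By convexity of boxes and density, $\lambda$ is locally constant on $\mathcal O$, and by Lemma 5.1 its values there are irrational. □

*Examples.*

1. *Hampel's and box plot means, $c>0$.* Here $g$ jumps at $a$ or at $b$, so a) never holds. Since $h_1$ and $h_2$ are step functions, (5.1) shows that $\ell\not\equiv0$, so b) never holds. Thus $B_1>0$ on a dense subset of $\mathcal F$. The set where $\lambda$ is irrational is also dense, and on it the modified rule has a consistent jackknife.

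2. *Skipped means.* Alternative b) does occur. Fix $L>0$ and $\lambda_0\in(0,1)$, and let $\psi(y)=yI_{[-\lambda_0L,(1-\lambda_0)L]}(y)$. Trim at $t-\lambda_0L$ and $t+(1-\lambda_0)L$, where $t$ is a root of $P\psi(\cdot-t)=0$. Then $\theta=t$ and $\lambda=\lambda_0$. The derivative of $P\psi(\cdot-t)$ at the root is $-A$, where
$$A=p-(\theta-a)f(a)-(b-\theta)f(b).$$
At the standard normal density there is a root, and $A=p\operatorname{Var}(X\mid a\le X\le b)>0$. So the levels are smooth near this density, with $h_1=h_2=g=\psi(\cdot-\theta)/A$.

   Estimate $t$ by the first passage of $P_n\psi(\cdot-t)$ below zero in a small fixed interval around the root (the right endpoint if there is none). Since $\psi$ has bounded variation, the error is at most $C\|F_n-F\|_\infty$. This gives (M), and asymptotic equicontinuity gives (L). On $(a,b)$ the function $u$ has slope $1/A-1/p\ne0$, so $u(X)$ is nonlattice. Hence the modified rule has a consistent jackknife throughout the neighborhood if $\lambda_0$ is irrational. If $\lambda_0$ is rational, as in the usual case $\lambda_0=1/2$, then $B_1>0$ throughout it.

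### 5.2 *All densities*

THEOREM 5.2. *Let the levels be smooth on all of $\mathcal F$. Suppose that $\lambda$ takes at least one rational value, as it does at symmetric densities if the levels are equivariant under reflection. Then $B_1$ vanishes on $\mathcal F$ if and only if*
$$a=F^{-1}(\alpha),\qquad b=F^{-1}(1-\beta)$$
*for constants $\alpha$ and $\beta$. For any other such levels there is $f\in\mathcal F$ at which every rule satisfying* (L) *with these levels and gradients has $\liminf_nEV_{n,d}>\sigma^2$ for all $d$.*

PROOF. Fixed quantiles have $k=m=0$, hence $B_1=0$. The last assertion follows from the characterization and Theorem 3.1. So assume that $B_1=0$ on $\mathcal F$. Let $\mathcal W$ be the interior of $\{f:u_f\equiv0\}$. By Theorem 5.1, $\mathcal W$ contains the open set $\{f:\ell_f\not\equiv0\}$. Define
$$z_f=\frac wp+\frac{1-\lambda}{f(a)}I_{(-\infty,a)}-\frac\lambda{f(b)}I_{(b,\infty)},$$
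and note that $z_f\not\equiv0$ for every $f$.

*Step 1.* Let $f\in\mathcal W$ with $k_f\not\equiv0$, and take $e_0\in\mathcal E$ with $\int k_fe_0\ne0$. For any $e\in\mathcal E$, the pair $(t,\alpha)$ is a local coordinate system on the slice $f+te+se_0$. Since $u\equiv0$ there,
$$d\beta=\frac\lambda{1-\lambda}\,d\alpha .$$
So on the slice $\beta$ is locally a function of $\alpha$ alone, and therefore so is $\lambda$. It follows that
$$\ell_f\equiv\gamma(f)\,k_f\tag{5.4}$$
for a number $\gamma(f)=d\lambda/d\alpha$, which on each slice is again locally a function of $\alpha$ alone.

Now substitute in (5.1) the relations
$$g\equiv \frac wp,\qquad h_1\equiv\frac{k-I_{(-\infty,a)}}{f(a)},\qquad h_2\equiv\frac{I_{(b,\infty)}-m}{f(b)},\qquad m\equiv\frac{\lambda k}{1-\lambda}.$$
Together with (5.4), this gives
$$C(f)\,k_f\equiv z_f,\qquad C(f):=(b-a)\gamma+\frac{1-\lambda}{f(a)}-\frac{\lambda^2}{(1-\lambda)f(b)} .\tag{5.5}$$
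In particular $C(f)\ne0$.

*Step 2.* We show that the situation of Step 1 is impossible if $\gamma(f)\ne0$, and also if $\mathcal W=\mathcal F$.

With $a,b,\lambda,\gamma$ held fixed, the expression for $C$ can be brought to zero by lowering either $f(a)$ or $f(b)$ to a suitable positive value. Choose $e\in\mathcal E$ such that $f+e\in\mathcal F$ has these new values at $a$ and $b$, and
$$\int_{-\infty}^ae=\int_a^be=\int_a^bxe(x)\,dx=\int_b^\infty e=0 .\tag{5.6}$$
A narrow dip with small corrections elsewhere will do.

Put $f_t=f+te$. Let $\mathcal T$ be the set of $t\in[0,1]$ such that $f_t\in\mathcal W$, $k_{f_t}\not\equiv0$, and $a,b,\gamma$ have the same values at $f_t$ as at $f$. By (5.6), $\alpha$, $p$ and $\lambda$ are also constant on $\mathcal T$.

The set $\mathcal T$ is open in $[0,1]$. Indeed, (5.5) holds near any of its points. Put $\eta(t)=|a(f_t)-a(f)|+|b(f_t)-b(f)|$. By (5.6), $\int z_{f_t}e=O(\eta(t))$, and hence $\int k_{f_t}e=O(\eta(t))$. By the formulas for $h_1$ and $h_2$ in Step 1, the derivatives of $a(f_t)$ and $b(f_t)$ are $O(\eta(t))$ too. Gronwall's inequality gives $\eta=0$ nearby. Then $\alpha$ is constant nearby, and so is $\gamma$, by Step 1.

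The set $\mathcal T$ is also closed. At a limit point $t$, (5.4) and (5.5) hold with the original $\gamma$, by continuity. So $k_{f_t}\not\equiv0$. Also $f_t\in\mathcal W$: this is trivial if $\mathcal W=\mathcal F$, and if $\gamma\ne0$ it follows from $\ell_{f_t}\equiv\gamma k_{f_t}\not\equiv0$.

Since $0\in\mathcal T$, we get $1\in\mathcal T$. But $C(f_1)=0$ by construction, which contradicts Step 1.

*Step 3.* Let $\ell_f\not\equiv0$, so that $f\in\mathcal W$. If $k_f\not\equiv0$, then $\gamma(f)\neq0$ by (5.4), which Step 2 excludes. Hence $k_f\equiv m_f\equiv0$. Conversely, if $k_f\equiv m_f\equiv0$, then $(b-a)\ell_f\equiv z_f\not\equiv0$. So the set
$$\{f:k_f\equiv m_f\equiv0\}=\{f:\ell_f\not\equiv0\}$$
is both closed and open in the connected space $\mathcal F$.

Suppose that it is empty. Then $\lambda$ is constant, hence rational, and $\mathcal W=\mathcal F$ by Theorem 5.1. Step 2 now gives $k\equiv m\equiv0$ everywhere, a contradiction. So the set is all of $\mathcal F$, and $\alpha$ and $\beta$ are constant. □
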